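# Sample path analysis of the synchrosqueezing transform – multifractality in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth the synchrosqueezing transform (SST) of a noisy signal is as a function of time, at a fixed resolution. Even with a Gaussian window and a smooth kernel, the SST of white noise is twice continuously differentiable on no interval. It is multifractal: with the complex reassignment rule, its Hölder exponents fill $[3/2,3]$, and the exponent $\gamma$ occurs on a set of Hausdorff dimension $\gamma/3$. We find this spectrum for colored noise as well, under both the complex and the real rule. We also find the exact growth of the noise spectrum at which SST stops being defined at all times. As an application, we obtain the rate at which a band-limited SST converges uniformly.

## 1. Introduction

Time-frequency (TF) analysis turns a nonstationary time series into a picture, from which an analyst reads the rhythms of the underlying system. Locating peaks in this picture and interpolating between its pixels both presume some smoothness. For the short-time Fourier transform (STFT) with a Gaussian window the presumption is safe, since the STFT of every tempered distribution is real analytic.

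The synchrosqueezing transform (SST) [DLW] is a nonlinear refinement of STFT. It moves each coefficient along the frequency axis according to a reassignment rule derived from the phase, and collects the coefficients with a smooth kernel.

The effect of noise on SST has been studied from several directions. Stability bounds appear in [TBFW, CCW, Y], and a uniform bootstrap for the discretized transform appears in [WZ]. Sourisseau, Wu and Zhou [SWZ] consider the continuous, unthresholded SST of Gaussian noise with spectral density of order $(1+|\xi|)^\varrho$. They estimate the moments of its integrand and, for $\varrho<5$, state a limit theorem at one TF point as the resolution parameter tends to zero. They also point out a texture that noise produces in the picture. To our knowledge, no earlier work determines the regularity of the sample paths.

We therefore ask, in the model of [SWZ], *whether the SST of noise exists at all times, and how smooth it is.* Put $\beta=3-\varrho/2$ for the complex reassignment rule used there, and $\beta=5/2-\varrho/2$ for its real part, which is also in common use [OMP]. We prove that SST exists at all times exactly when $\beta>0$. In that case its Hölder exponents in time fill $[\beta/2,\beta]$, and the exponent $\gamma$ occurs on a set of dimension $\gamma/\beta$. The answer is the same for every frequency, resolution and admissible kernel.

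The roughness comes from zeros of STFT at high frequencies. The reassignment rule has a pole at each zero [ACF, BBJS], and for a Gaussian window it is meromorphic; see [CNW]. Consequently a zero at angular frequency $n$ sends some coefficients down to any fixed frequency. These lie at distance about $1/n$ from the zero, where STFT has size $n^{\varrho/2-1}$.

- Under the complex rule, they fill a spot of diameter $n^{-2}$.
- Under the real rule, they fill a ring of radius about $n^{-1}$ and thickness $n^{-2}$, whose longest chord has length about $n^{-3/2}$.

In both cases SST receives a pulse of height $n^{-\beta}$ and width $n^{-2}$.

There are three technical challenges. The first is to control every derivative of every pulse, including those of nearly degenerate zeros. The second is that the pulse times are dependent, because they come from the zeros of a Gaussian analytic function [BFC, EKR]. For this we borrow the $M$-dependent approximation in frequency from [SWZ]. The third is that pulses overlap and could cancel, which we handle by finding a dense family of isolated pulses. The last step, from pulses to a spectrum, follows Jaffard's strategy for lacunary wavelet series [J].

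Sections 2 and 3 describe the transform and the model. Section 4 states the results, Section 5 gives an application, and Section 6 is a discussion. All proofs are in the appendices.

We write $a\asymp b$ when $a/b$ lies between two positive constants, and $O(n^{-\infty})$ for a quantity that is $O(n^{-j})$ for every $j$. Constants $c,C>0$ may change from line to line. Hausdorff measure and dimension are denoted by $\mathcal H^s$ and $\dim$. For an interval $J$, $3J$ is the concentric interval three times as long.

## 2. A review of SST

The STFT of a tempered distribution $X$ with window $h$, and its reassignment rule, are
$$V(t,\eta)=X\big(h(\cdot-t)e^{-2\pi i\eta(\cdot-t)}\big),\qquad \Omega(t,\eta)=\frac{\partial_tV(t,\eta)}{2\pi i\,V(t,\eta)}.$$
Let $Pz=z$ for the *complex rule* and $Pz=\Re z$ for the *real rule*. Given a kernel $g$, set
$$S^{\le H}(t,\xi)=\int_0^H V(t,\eta)\,g\big(\xi-P\Omega(t,\eta)\big)\,d\eta,\qquad S(t,\xi)=\lim_{H\to\infty}S^{\le H}(t,\xi).\tag{1}$$
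The integrand is taken to be $0$ where $V=0$. The transform in [SWZ] uses the complex rule and $g(z)=(\pi\alpha)^{-1/2}e^{-|z|^2/\alpha}$, where $\alpha>0$ is the resolution.

## 3. Mathematical model

We take $X=f+\Phi$ and assume the following throughout.

**Assumption 3.1 (noise).** $\Phi$ is a real, centered, stationary Gaussian random tempered distribution. Its spectral density satisfies $p(\xi)\asymp(1+|\xi|)^\varrho$ for some $\varrho\in\mathbb R$.

**Assumption 3.2 (signal).** $f$ is deterministic and smooth, and each of its derivatives grows at most polynomially. This covers the null case $f=0$ and the harmonic signals of [SWZ].

**Assumption 3.3 (window and kernel).** The window is $h(x)=(2\pi)^{-1/2}e^{-x^2/2}$. The kernel $g$ is a nonnegative Schwartz function on $P\mathbb C$ that is not identically zero.

Define
$$\beta=\begin{cases}3-\varrho/2&\text{for the complex rule},\\ 5/2-\varrho/2&\text{for the real rule}.\end{cases}$$

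For $\gamma=l+s$ with an integer $l\ge0$ and $0<s\le1$, the space $C^\gamma(J)$ consists of the functions whose $l$-th derivative is $s$-Hölder on $J$. The *Hölder exponent* $\mathfrak h(t)$ of $S(\cdot,\xi)$ at $t$ is the supremum of the $\gamma$ for which some polynomial $Q$ satisfies $|S(t',\xi)-Q(t')|\le C|t'-t|^\gamma$ for $t'$ near $t$.

## 4. Regularity analysis of SST

### 4.1. The behavior of STFT in a frequency block

Fix an integer $T\ge1$. Put $I=[-T,T]$ and $K_j=\{z:|\Re z|\le T+j,\ |\Im z|\le j\}$. Consider the entire functions $F_0(z)=X(h(\cdot-z))$ and, for $n\ge1$,
$$F_n(z)=n^{-\varrho/2}X\big(e^{-in\cdot}h(\cdot-z)\big)=n^{-\varrho/2}e^{-n^2/2-inz}F_0(z-in).\tag{2}$$
For $2\pi\eta=n+u$ and $z=t-iu$, completing the square gives
$$V=n^{\varrho/2}e^{int-u^2/2}F_n(z),\qquad 2\pi\Omega=n-iF_n'(z)/F_n(z).$$

Choose a smooth $\chi\ge0$, supported in $[-3/4,3/4]$, with $\sum_{n\in\mathbb Z}\chi(\cdot-n)=1$. Put $G(w)=(2\pi)^{-1}g(\xi-w/2\pi)$, and suppress $\xi$ from now on. The weights $\chi(2\pi\eta-n)$ split (1) into *blocks* $S_n$, $n\ge0$. For $n\ge1$,
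$$S_n(t)=n^{\varrho/2}e^{int}\int\chi(u)e^{-u^2/2}F_n(z)\,G\Big(P\Big[n-i\frac{F_n'(z)}{F_n(z)}\Big]\Big)du.\tag{3}$$
We write $S_n^{\rm abs}$ for the corresponding integral of the modulus. Let $Z_n$ be the set of zeros of $F_n$ in $K_{4/5}$.

**Lemma 4.1.** Almost surely, for all large $n$,
$$\sup_{K_4}|F_n|\le\log n,\qquad \inf_{K_2}\big(|F_n|+|F_n'|\big)\ge n^{-3/5},\qquad \#Z_n\le C\log n.$$

### 4.2. The behavior of the reassignment near a zero

The next statement is deterministic.

**Proposition 4.2 (pulses).** Suppose the conclusion of Lemma 4.1 holds. Then every $S_n$ is smooth on $I$, and for large $n$,
$$S_n=\sum_{z_0\in Z_n}S_{n,z_0}+O(n^{-\infty})\quad\text{on $I$, together with all derivatives.}\tag{4}$$
Each $z_0\in Z_n$ has *pulse times*
$$\tau=\Re z_0+\frac{\iota}{2n}+O(n^{-4/3}),\tag{5}$$
which do not depend on $g$ or $\xi$. There is one for the complex rule ($\iota=0$) and there are two for the real rule ($\iota=\pm1$). Let $d$ be the larger of $n^{-2}$ and the distance from $t$ to these times.

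1. We have $S_{n,z_0}(t)=0$ if $d>5/n$, and
$$|S_{n,z_0}^{(k)}(t)|\le C_k(\log n)\,n^{-\beta}d^{-k}.\tag{6}$$
For the complex rule, the right side may be multiplied by $C_j(n^2d)^{-j}$ for any $j$. For $k=0$, the decomposition and the bounds also hold for $S_n^{\rm abs}$.

2. If $|\Im z_0|\le1/8$ and $\iota\ge0$, then, uniformly for bounded $\sigma$,
$$S_{n,z_0}(\tau+\sigma n^{-2})=\kappa\,F_n'(z_0)\,n^{-\beta}\big(\Pi(\sigma)+o(1)\big).\tag{7}$$
Here $\kappa$ does not depend on $\sigma$, and $1/2\le|\kappa|\le1$. The profile is $\Pi(\sigma)=\int G(-v-i\sigma)\,dv$ for the complex rule and $\Pi(\sigma)=\int G(2\sigma+2v^2)\,dv$ for the real rule.

In both cases $\Pi$ is continuous, is not identically zero, and tends to $0$ at $+\infty$.

### 4.3. The distribution of the pulse times

From now on $N$ runs over powers of $2$, $L=\log N$, and $r_N=L^{14}/N$. Let $\mathcal P_N$ list, with multiplicity, the pulse times of the blocks $N\le n<2N$.

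Let $\tau\in\mathcal P_N$ belong to the pair $(n,z_0)$, with $\iota\ge0$. We call $\tau$ *$\Lambda$-prominent* if

- $|\Im z_0|\le1/8$ and $|F_n'(z_0)|\ge\Lambda$;
- no other pair $(m,z_1)$, with $N^{9/10}\le m\le N^{11/10}$ and $z_1\in Z_m$, has a pulse time within $N^{-6/5}$ of $\tau$.

**Proposition 4.3.** Almost surely, for each integer $\Lambda\ge1$ and all large $N$:

1. every interval of length $1/N$ contains at most $L^8$ members of $\mathcal P_N$;
2. every subinterval of $I$ of length $r_N$ contains a $\Lambda$-prominent member of $\mathcal P_N$.

### 4.4. Existence and regularity of SST

We can now state the main results.

**Theorem 4.4 (existence).** Almost surely, the following hold for all $g$ and $\xi$.

1. If $\beta>0$, the integral (1) converges absolutely and locally uniformly in $t$.
2. If $\beta\le0$, the times at which the limit (1) does not exist have dimension at least $1/2$ in every interval.
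3. For the complex rule and any $\varrho$, there is a set of dimension at most $1/2$, independent of $g$ and $\xi$, outside which (1) converges absolutely and $S(t)-S^{\le H}(t)=O(H^{-\infty})$.

Thus the critical noise exponent is $\varrho=6$ for the complex rule and $\varrho=5$ for the real rule. For the complex rule with $\varrho\ge6$, the divergence set has dimension exactly $1/2$.

**Theorem 4.5 (multifractality).** Let $\beta>0$. Almost surely, the following hold for all $g$, all $\xi$, and all compact intervals $J$ of positive length.

1. $S\in C^\gamma(J)$ if and only if $\gamma<\beta/2$.
2. $\beta/2\le\mathfrak h(t)\le\beta$ for every $t$, and $\mathfrak h(t)=\beta$ for almost every $t$.
3. For every $\gamma\in[\beta/2,\beta]$,
$$\dim\{t\in J:\mathfrak h(t)=\gamma\}=\gamma/\beta.$$
The set of $t\in J$ at which $\mathfrak h(t)=\gamma$ for all $g$ and $\xi$ simultaneously has the same dimension.

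For white noise, the exponents fill $[3/2,3]$ under the complex rule and $[5/4,5/2]$ under the real rule. By the last assertion, each exponent occurs along entire vertical lines of the TF plane, and changing the kernel does not move these lines.

## 5. An application – truncating the frequency axis

Any implementation replaces $S$ by some $S^{\le H}$. For the complex rule, Theorem 4.4(3) says that at almost every time the error decays faster than any power of $H$. Inference over a time interval needs the uniform error, which is much larger.

**Corollary 5.1.** Let $\beta>0$. Almost surely, for all $g$, $\xi$ and $J$ as above, the quantity
$$H^\beta\sup_{t\in J}|S(t)-S^{\le H}(t)|$$
tends to infinity as $H\to\infty$, and is $O((\log H)^9)$.

For white noise, the uniform error is therefore $H^{-3+o(1)}$ under the complex rule and $H^{-5/2+o(1)}$ under the real rule.

## 6. Discussion and conclusion

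Reassignment carries arbitrarily high frequencies of the noise to every frequency of the output. This turns an analytic random field into a multifractal one.

### 6.1. Relationship with sums of random pulses

The spectrum in Theorem 4.5 is that of a lacunary wavelet series [J] with $2^{j/2}$ coefficients of size $2^{-j\beta/2}$ at scale $2^{-j}$. Saës and Seuret [SS] analyze related sums of dilated and translated copies of one pulse. In those models, the pulses and their independent positions are part of the definition. Here both the pulse structure and a substitute for independence have to be derived.

### 6.2. Relationship with thresholding

Our results concern the unthresholded transform. Within distance $4/n$ of a zero in block $n$, we have $|V|\le Cn^{\varrho/2-1}\log n$. When $\varrho<2$, discarding coefficients below a fixed threshold therefore deletes all but finitely many pulses on a bounded time interval. The theorems describe the transform obtained when that threshold is zero.

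### 6.3. Future work

The proofs use the analyticity supplied by the Gaussian window, and we do not know the spectrum for other windows. Counting peaks is another open problem. For white noise and the complex rule, a pulse from block $n$ has slope of order $1/n$, and $\sum1/n$ diverges. This suggests that $|S|$ can have infinitely many local maxima in a bounded interval, but we have not proved it.

## Appendix A. The frequency truncation and the proof of Lemma 4.1

The spectral representation of the noise is
$$\Phi(\phi)=\int\Big(\int\phi(s)e^{i\lambda s}ds\Big)\sqrt{q(\lambda)}\,B(d\lambda),\qquad q(\lambda)=\frac{p(\lambda/2\pi)}{2\pi}.$$
Here $B$ is a Hermitian-symmetric Gaussian white noise. Its restriction to $(0,\infty)$ is a circular complex white noise. For large $n$, define
$$\tilde F_n(z)=n^{-\varrho/2}\int_{|\lambda-n|\le\log n}e^{i(\lambda-n)z-(\lambda-n)^2/2}\sqrt{q(\lambda)}\,B(d\lambda).$$
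This is a circular Gaussian entire function whose law is invariant under real translations. Families of these functions with disjoint ranges of integration are independent.

On the range of integration, $n^{-\varrho}q(\lambda)\asymp1$. The covariance matrix of $(\tilde F_n(z),\tilde F_n'(z))$ is therefore comparable, as a Hermitian form, to the Gram matrix of $e^{i\mu z-\mu^2/2}$ and $i\mu e^{i\mu z-\mu^2/2}$ in $L^2([-\log n,\log n],d\mu)$. These Gram matrices converge, uniformly on $K_5$, to positive definite matrices. Hence
$$c\,\mathrm{Id}\le\operatorname{Cov}\big(\tilde F_n(z),\tilde F_n'(z)\big)\le C\,\mathrm{Id}\qquad(z\in K_5).\tag{8}$$

*Proof of Lemma 4.1.* Integration by parts shows that the contribution of $f$ to $F_n$ is $O(n^{-\infty})$ on $K_5$. The variance of the omitted part of the spectral integral is also $O(n^{-\infty})$. By the mean value inequality and the Borel–Cantelli lemma, almost surely
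$$\sup_{K_4}|F_n-\tilde F_n|\le n^{-10}\quad\text{for large }n.\tag{9}$$

The mean value inequality also gives $\mathbb E\sup_{K_4}|\tilde F_n|^{2j}\le C^jj!$. Thus $\mathbb P(\sup_{K_4}|\tilde F_n|>x)\le Ce^{-cx^2}$. Taking $x=\frac12\log n$ proves the first bound.

Suppose that the first bound and (9) hold, but the second bound fails. Then
$$|\tilde F_n|+|\tilde F_n'|\le Cn^{-3/5}\log n$$
on a disc of radius $n^{-3/5}$ in $K_3$. By (8), the subset of $K_3$ where this inequality holds has expected area $O(n^{-12/5}\log^4n)$. It therefore contains such a disc with probability $O(n^{-6/5}\log^4n)$, which is summable.

For the third bound, cover $K_1$ by finitely many closed discs of radius $1/4$ centered in $K_1$. By Cauchy's estimate and the second bound, each contains a point $z'$ with $|F_n(z')|\ge n^{-3/5}/5$. Jensen's formula on $|z-z'|\le1$ gives $O(\log n)$ zeros in $|z-z'|\le1/2$. ∎

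## Appendix B. Proof of Proposition 4.2

For the real rule, the integrand need not be smooth at a zero of STFT. The following lemma shows that its integral is.

**Lemma B.1.** Let $b(x,v)$ be real and smooth on the unit disc. Let $a(x,v)$ be smooth and supported in a disc about $0$ whose radius is small in terms of $\|b\|_{C^1}$. For a Schwartz function $G$ on $\mathbb R$ and $\lambda\ge1$, the function
$$x\mapsto\int a(x,v)\,G\Big(\lambda\Big[\frac{v}{x^2+v^2}+b(x,v)\Big]\Big)dv$$
is smooth, and it and all its derivatives are $O(1/\lambda)$. The constants depend only on $G$ and on bounds for $a$, $b$ and their derivatives. Smoothness also holds for the integral over $v>0$.

*Proof.* Take a cutoff $\vartheta$ equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Split the integrand with $\vartheta(v/x)$, read as $0$ when $x=0$. Write $r=(x^2+v^2)^{1/2}$.

On the support of $1-\vartheta(v/x)$ we have $|v|\ge r/5$, so the bracket has modulus at least $1/(10r)$. Derivatives of the bracket and of the cutoff are bounded by powers of $1/r$. This part of the integrand is therefore smooth, flat at the origin, and has all derivatives $O(1/\lambda)$.

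In the other part, substitute $v=x^2s$. It becomes $\int\tilde a\,G(\lambda\Psi)\,ds$, where
$$\tilde a=x^2a(x,x^2s)\vartheta(xs),\qquad\Psi=\frac{s}{1+x^2s^2}+b(x,x^2s).$$
For small $x$ and $|xs|\le1/2$, we have $\partial_s\Psi\ge1/4$ and $|\Psi|\ge\frac45|s|-C$. All derivatives of $\tilde a$ and $\Psi$ grow at most polynomially in $s$ there. We may thus differentiate under the integral, on the line or on the half-line.

On the line, integration by parts shows that differentiating in $x$ amounts to replacing $\tilde a$ by $\partial_x\tilde a-\partial_s(\tilde a\,\partial_x\Psi/\partial_s\Psi)$. Each derivative is consequently bounded by
$$C\int(1+|\Psi|)^C|G(\lambda\Psi)|\,d\Psi=O(1/\lambda).\qquad∎$$

We now prove the proposition.

**Step 1: smoothness.** By (2) and Lemma 4.1, no $F_n$ vanishes identically. Near a zero $z_0$ of multiplicity $m$, the function $-iF_n'/F_n$ equals $-im/(z-z_0)$ plus a holomorphic function. For the complex rule, the integrand is then smooth and flat at $z_0$. For the real rule, apply Lemma B.1 with $\lambda=m$, using the half-line version for zeros on $\eta=0$. A partition of unity shows that every $S_n$ is smooth.

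**Step 2: away from the zeros.** Let $n$ be large, and let $z=t-iu$ with $t\in I$, $|u|\le3/4$ and $\operatorname{dist}(z,Z_n)\ge3/n$. We claim that $|F_n'(z)|\le\frac n2|F_n(z)|$.

Otherwise $|F_n'(z)|\ge n^{-3/5}/2$. On $|w|=5/2$ we would then have
$$\Big|F_n\Big(z+\frac wn\Big)-F_n'(z)\frac wn\Big|\le\frac{2|F_n'(z)|}{n}+\frac{C\log n}{n^2}<\Big|F_n'(z)\frac wn\Big|.$$
Rouché's theorem would give a member of $Z_n$ within $5/(2n)$ of $z$, a contradiction.

At such points, therefore, $\Re(n-iF_n'/F_n)\ge n/2$ and $|F_n|\ge n^{-8/5}$. Since $G$ is a Schwartz function, the integrand in (3) and all its $t$-derivatives are $O(n^{-\infty})$.

**Step 3: rescaling at a zero.** For $z_0=t_0-iu_0\in Z_n$, write
$$F_n(z_0+w/n)=n^{-1}F_n'(z_0)\,wE(w).$$
Lemma 4.1 gives $|E-1|\le Cn^{-2/5}\log n$ on $|w|\le10$. In particular, there is no other zero within $10/n$ of $z_0$. At $z_0+w/n$ we have
$$n-iF_n'/F_n=n\psi(w),\qquad\psi(w)=1-\frac iw+e(w),\qquad e=-iE'/E.$$
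On $|w|\le5$, the function $e$ and all its derivatives are $O(n^{-1/3})$.

Take a cutoff $0\le\theta\le1$ equal to $1$ on $|w|\le3$ and supported in $|w|<4$. Define $S_{n,z_0}$ by inserting $\theta(n(z-z_0))$ into (3). Step 2 gives (4). With $w=x-iv$,
$$S_{n,z_0}\Big(t_0+\frac xn\Big)=F_n'(z_0)\,n^{\varrho/2-2}e^{int_0}\,\mathcal I(x),\qquad\mathcal I(x)=\int A(x,v)\,G\big(nP\psi(w)\big)\,dv.\tag{10}$$
Here $A=e^{ix}\theta(w)wE(w)\chi(u)e^{-u^2/2}$ and $u=u_0+v/n$.

The derivatives of $A$ are bounded uniformly in $n$, and $|F_n'(z_0)|\le C\log n$. If $|u_0|\le1/8$, then
$$A=e^{-u_0^2/2}e^{ix}\theta(w)w+o(1).\tag{11}$$

**Step 4: the complex rule.** The function $w\psi(w)=w-i+we(w)$ has derivative $1+O(n^{-1/3})$ on $|w|\le5$. It has a single zero $w_*=i+O(n^{-1/3})$ there, and
$$|\psi(w)|\ge\frac{|w-w_*|}{2|w|}.$$
Put $\tau=t_0+\Re w_*/n$. For every $j$,
$$\big|\partial_x^k[A\,G(n\psi)]\big|\le C\,n^k|w|^{-2k}\Big(1+\frac{n|w-w_*|}{|w|}\Big)^{-j-2k}\le C\,n^k\big(1+n|w-w_*|\big)^{-j}.$$
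Integrating in $v$ gives $|\mathcal I^{(k)}(x)|\le Cn^{k-1}(1+n|x-\Re w_*|)^{-j}$, again for every $j$. By (10), this proves part 1.

For $w=w_*+(\sigma-iv')/n$, we have $n\psi(w)\to-v'-i\sigma$, because $\psi'(w_*)\to-i$. Dominated convergence and (11) prove part 2.

**Step 5: the real rule.** Put
$$R(x,v)=\Re\psi=1+\frac{v}{x^2+v^2}+\Re e.$$
When $e=0$, the zero set of $R$ is the circle $x^2+(v+\frac12)^2=\frac14$ with the origin removed. On it, $\partial_vR$ vanishes only at $(\pm\frac12,-\frac12)$, where $\partial_xR=\pm2$ and $\partial_v^2R=4$.

By the implicit function theorem, the system $R=\partial_vR=0$ has solutions
$$(x_\pm,v_\pm)=(\pm\tfrac12,-\tfrac12)+O(n^{-1/3}).$$
The pulse times are $t_0+x_\pm/n$.

Split $A$ by a finite partition of unity, independent of $n$, into pieces supported in small squares of four kinds.

- Squares on which $|R|\ge c$ contribute $O(n^{-\infty})$, with all derivatives.
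- On squares where $|\partial_vR|\ge c$, take $R$ as the variable of integration. The contribution and all its derivatives are $O(1/n)$.
- For the square about the origin, Lemma B.1 gives the same bound.
- The remaining two squares are centered at $(\pm\frac12,-\frac12)$.

On the last two squares, the Morse lemma with a parameter gives a change of variable $v\mapsto s$ such that $R=\ell(x)+s^2$. Here $\ell(x_\pm)=0$ and $|\ell'|\asymp1$, and all derivatives of $\ell$ and of the change of variable are bounded uniformly in $n$. The contribution has the form $\mathcal J_{a,G}(x,\ell(x))$, where $a$ is smooth with compact support and
$$\mathcal J_{a,G}(x,\ell)=\int a(x,s)\,G\big(n(\ell+s^2)\big)\,ds.$$

Every integral of this form is $O(n^{-1/2})$, since $\sup_b\int|G(b+s^2)|\,ds<\infty$ for any Schwartz function $G$. With $G_1(y)=yG'(y)$, differentiation and integration by parts give
$$\partial_\ell\mathcal J_{a,G}=n\mathcal J_{a,G'},\qquad\ell\,\partial_\ell\mathcal J_{a,G}=\mathcal J_{a,G_1}+\tfrac12\mathcal J_{\partial_s(sa),G}.$$
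Iterating, we obtain $|\partial_x^j\partial_\ell^k\mathcal J_{a,G}|\le Cn^{-1/2}\max(1/n,|\ell|)^{-k}$. Adding the four kinds of contribution,
$$|\mathcal I^{(k)}(x)|\le Cn^{-1/2}\max\big(1/n,\ \min_\pm|x-x_\pm|\big)^{-k}.$$
By (10), this proves part 1.

For part 2, put $x=x_++\sigma/n$ and $v=v_++v'/\sqrt n$. On the square about $(\frac12,-\frac12)$ we have $nR\to2\sigma+2v'^2$, and $nR\ge v'^2-C$ for bounded $\sigma$. The other squares contribute $O(1/n)$. Dominated convergence and (11) give (7).

Under either rule, the estimates for $k=0$ used only the modulus of the integrand. They therefore apply to $S_n^{\rm abs}$. ∎

## Appendix C. Proof of Proposition 4.3

In this appendix, $n\in[N,2N)$ and $m\in[N^{9/10},N^{11/10}]$. Truncated functions whose indices differ by at least $3L$ have disjoint ranges of integration.

To count zeros, put $\epsilon=N^{-2}$ and define random measures on $K_1$ by
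$$\mu_m(dz)=(\pi\epsilon^2)^{-1}\,\mathbf 1\{|\tilde F_m(z)|\le L^2\epsilon\}\,dz,$$
where $dz$ denotes area. By Lemma 4.1 and (9), almost surely for large $N$, the disc of radius $\epsilon$ about each point of $Z_m$ has $\mu_m$-mass $1$. By (8),
$$\mathbb E\,\mu_m(dz)\le CL^4\,dz.\tag{12}$$

We also need a two-point bound. Put $D=|(z-in)-(z'-im)|$. We claim that
$$\mathbb E\,\mu_n(dz)\mu_m(dz')\le CL^{12}\,dz\,dz'\qquad\text{where }D\ge L^{-2}.\tag{13}$$
If $|n-m|\ge3L$, this follows from independence. Otherwise, as in (8), the covariance of $(\tilde F_n(z),\tilde F_m(z'))$ is comparable to the Gram matrix of two truncated Gaussians. The determinant of that matrix is
$$\pi e^{(\Im z)^2+(\Im z')^2}\big(1-e^{-D^2/2}\big)+O(N^{-1})\ge cL^{-4}.$$
The joint density is therefore at most $CL^4$, which gives (13).

**Step 1: sparsity.** Cover $[-T-1,T+1]$ by $O(N)$ consecutive intervals $J$ of length $1/N$. By (5), if block $n$ has a pulse time in $J$, then $\mu_n\{\Re z\in3J\}\ge1$. By (12), the latter event has probability at most $CL^4/N$.

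These events are independent along each residue class modulo $\lceil3L\rceil$. The probability that at least $j=\lceil L^5\rceil$ of them occur in one class is at most $(CL^4)^j/j!\le e^{-L^5}$. By a union bound and the Borel–Cantelli lemma, each $J$ eventually receives pulse times from only $O(L^6)$ blocks. Each block has $O(L)$ pulse times, so part 1 follows.

**Step 2: many candidates.** Gaussian regression and (8) give
$$\tilde F_n=\tilde F_n(0)k_0+\tilde F_n'(0)k_1+\tilde R.$$
The deterministic functions $k_0,k_1$ are uniformly bounded on the unit disc. The remainder $\tilde R$ is independent of the two coefficients, and $\mathbb E\sup_{|z|\le1}|\tilde R|\le C$.

Fix a small $r\le1/10$. With probability bounded below independently of $n$,
$$\sup_{|z|\le1}|\tilde R|\le2C,\qquad|\tilde F_n(0)|\le r,\qquad3\Lambda\le|\tilde F_n'(0)|\le4\Lambda.$$
On this event, $|\tilde F_n(z)-\tilde F_n'(0)z|\le r+C\Lambda r^2<3\Lambda r$ for $|z|=r$. By Rouché's theorem, $\tilde F_n$ has a zero in $|z|<r$. At this zero, $|\tilde F_n'|\ge3\Lambda-C\Lambda r\ge2\Lambda$.

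Now cover $I$ by consecutive intervals $J$ of length $L^{13}/N$. At most $1/|J|$ translates of $J$ cover $[-r,r]$. By translation invariance, with probability at least $c|J|$ the function $\tilde F_n$ has a zero satisfying
$$\Re z\in J,\qquad|\Im z|\le1/10,\qquad|\tilde F_n'(z)|\ge2\Lambda.$$

Along one residue class these events are independent, and their expected number is at least $cL^{12}$. By Chernoff's bound and the Borel–Cantelli lemma, eventually at least $L^{11}$ of them occur for every $J$.

By (9) and Rouché's theorem, each such zero lies within $n^{-9}$ of a zero $z_0$ of $F_n$ with $|\Im z_0|\le1/8$ and $|F_n'(z_0)|\ge\Lambda$. Call its pulse time with $\iota\ge0$ a *candidate*. Each $J$ thus has at least $L^{11}$ candidates, which come from distinct blocks and lie in $3J$.

**Step 3: few collisions.** Fix $J$. Let $W_{n,m}$ be the set of $(z,z')\in K_1^2$ such that $\Re z\in3J$, $D\ge L^{-2}$, and
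$$\min_{\iota,\iota'\in\{0,\pm1\}}\Big|\Re z+\frac{\iota}{2n}-\Re z'-\frac{\iota'}{2m}\Big|\le LN^{-6/5}.$$
Its volume is $O(L^{14}N^{-11/5})$. Call $(n,m)$ *bad* if $(\mu_n\otimes\mu_m)(W_{n,m})\ge1$. By (13), for large $N$,
$$\sum_{n,m}\mathbb P\big((n,m)\text{ is bad}\big)\le CL^{26}N^{21/10-11/5}\le N^{-1/20}.$$

Call two pairs *remote* if each index of one differs from each index of the other by at least $3L$. Mutually remote pairs are bad independently. The probability that there are $40$ mutually remote bad pairs is therefore at most $N^{-2}$, and almost surely this eventually happens for no $J$.

Take a maximal family of mutually remote bad pairs. The indices within $3L$ of its indices form a set $\mathcal B$ of size $O(L)$. Every bad pair has an index in $\mathcal B$.

Suppose that a candidate belonging to $(n,z_0)$ fails to be prominent because of $(m,z_1)$. By (2), $z_1+i(n-m)$ is a zero of $F_n$. It differs from $z_0$. This is clear if $m=n$, and if $m\ne n$ equality would force $|\Im z_1|\ge7/8>4/5$.

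Since $|F_n'(z_0)|\ge1$ and $|F_n''|\le CL$ nearby, these two zeros are at least $c/L$ apart. Moreover, the errors in (5) are $O(N^{-6/5})$. The product of the $\epsilon$-discs about $z_0$ and $z_1$ therefore lies in $W_{n,m}$, and $(n,m)$ is bad.

Only $O(L)$ candidates have $n\in\mathcal B$. If instead $m\in\mathcal B$, the candidate lies within $N^{-6/5}$ of one of $O(L^2)$ pulse times. By part 1, this accounts for $O(L^{10})$ candidates. As there are at least $L^{11}$ candidates, one of them is prominent. Every subinterval of $I$ of length $r_N$ contains some $3J$, which proves part 2. ∎

## Appendix D. Proofs of the main results

We work on the event on which Lemma 4.1 and Proposition 4.3 hold for every $T$. It has probability one and does not involve $g$ or $\xi$. Since $T$ is arbitrary, it suffices to consider points and intervals in the interior of $I$.

We use the following case of the mass transference principle [BV, Theorem 2].

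> Let $B(x_i,s_i)$ be intervals with radii $s_i\to0$, such that almost every real number lies in infinitely many of them. Then, for every $\delta\ge1$ and every interval $J$,
> $$\mathcal H^{1/\delta}\big(J\cap\limsup_iB(x_i,s_i^\delta)\big)=\mathcal H^{1/\delta}(J).$$

For compact $J$ in the interior of $I$, it is enough to check the hypothesis on $I$, because intervals outside $I$ can be added to the family.

### D.1. Upper and lower bounds for oscillations

Put $D_N=\sum_{N\le n<2N}S_n$ and
$$d_N(t)=\min\big\{1,\max\big(N^{-2},\operatorname{dist}(t,\mathcal P_N)\big)\big\}.$$
By Proposition 4.3(1), only $O(L^8)$ zeros contribute to $D_N$ at a given time. Hence (4) and (6) give, on $I$,
$$|D_N^{(k)}(t)|\le C_kL^9N^{-\beta}d_N(t)^{-k},\qquad\sum_{N\le n<2N}S_n^{\rm abs}(t)\le CL^9N^{-\beta}.\tag{14}$$

For the lower bound we use the differences $\Delta_r^k\phi(t)=\sum_{j=0}^k(-1)^{k-j}\binom kj\phi(t+jr)$.

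**Lemma D.1.** Let $\beta>0$, and fix an integer $k>5(\beta+2)$. There are $\sigma_0\in\mathbb R$ and $c>0$, independent of $\Lambda$, with the following property. For large $N$, every $\Lambda$-prominent $\tau\in\mathcal P_N$ in a fixed compact subset of the interior of $I$ satisfies
$$\big|\Delta_{n^{-2}}^kS(\tau+\sigma_0n^{-2})\big|\ge c\Lambda N^{-\beta},$$
where $n$ is the block of $\tau$. The same holds if any blocks with index below $N$ are omitted from $S$.

*Proof.* If $\Delta_1^k\Pi$ vanished identically, then $\Pi$ would be a polynomial on each translate of $\mathbb Z$. Since $\Pi$ tends to $0$ at $+\infty$, it would vanish. So we can choose $\sigma_0$ with $\Delta_1^k\Pi(\sigma_0)\ne0$. By (7), the zero to which $\tau$ belongs contributes at least $2c\Lambda N^{-\beta}$ in modulus, for a suitable $c$.

By (14), the blocks $m>N^{11/10}$ contribute $O(L^9N^{-11\beta/10})=o(N^{-\beta})$.

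Consider any other zero in a block $m\le N^{11/10}$. On the interval spanned by the difference, its quantity $d$ in (6) is at least $N^{-9/5}$. For $m<N^{9/10}$ this holds because $d\ge m^{-2}$, and for larger $m$ it holds by prominence. These zeros together have $k$-th derivative $O(N^{2+9k/5})$. Their $k$-th difference is thus $O(N^{2-k/5})=o(N^{-\beta})$.

Finally, the remainders in (4) and the finitely many initial blocks have bounded total $k$-th derivative. They contribute $O(N^{-2k})$. ∎

### D.2. Proof of Theorem 4.4

For $\delta>1$, put
$$\mathcal U_\delta=\{t\in I:\operatorname{dist}(t,\mathcal P_N)<N^{-\delta}\text{ for infinitely many }N\}.$$
Since $\#\mathcal P_N=O(NL)$, the natural covers give $\dim\mathcal U_\delta\le1/\delta$.

Part 1 follows by summing (14).

For part 3, the set $\bigcap_{1<\delta<2}\mathcal U_\delta$ has dimension at most $1/2$. If $t\notin\mathcal U_\delta$ for some $\delta<2$, then $n^2d\ge N^{2-\delta}$ for every zero in the blocks $N\le n<2N$, once $N$ is large. The improved bound for the complex rule in Proposition 4.2 then gives $S_n^{\rm abs}(t)=O(n^{-\infty})$.

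For part 2, choose $\sigma_1$ with $\Pi(\sigma_1)>0$, and fix $\delta>2$. For each large $N$, the intervals $B(\tau+\sigma_1n^{-2},2r_N)$ over $1$-prominent $\tau\in\mathcal P_N$ cover $I$. By mass transference, the set of times lying in infinitely many of the intervals
$$B\big(\tau+\sigma_1n^{-2},(2r_N)^\delta\big)$$
has dimension at least $1/\delta$ in every interval.

The radii of these intervals are $o(n^{-2})$. At such a time $t$, (7) gives $|S_{n,z_0}(t)|\ge cn^{-\beta}\ge c$ for infinitely many pairs $(n,z_0)$. By Steps 2 and 3 of Appendix B, $S_{n,z_0}(t)$ differs by $O(n^{-\infty})$ from the part of the integral (1) over $|2\pi\eta-n-u_0|\le4/n$. Cauchy's criterion therefore fails at $t$. Letting $\delta\downarrow2$ finishes the proof. ∎

### D.3. Proof of Theorem 4.5

**Uniform regularity.** Take a noninteger $\gamma\in(0,\beta/2)$, and put $l=\lfloor\gamma\rfloor$. By (14), $\sup_I|D_N^{(j)}|\le CN^{2(j-\gamma)}$. Thus $S$ has $l$ continuous derivatives. For $r=|t'-t|\le1$,
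$$|S^{(l)}(t')-S^{(l)}(t)|\le C\sum_NN^{2(l-\gamma)}\min(1,rN^2)\le Cr^{\gamma-l}.$$
Hence $S\in C^\gamma(I)$, and $\mathfrak h\ge\beta/2$ everywhere.

If $S$ belonged to $C^{\beta/2}(J)$, the differences in Lemma D.1 would be $O(N^{-\beta})$ inside $J$. This contradicts that lemma and Proposition 4.3(2) when $\Lambda$ is large. Part 1 follows.

**Pointwise lower bound.** We show that
$$\mathfrak h(t)\ge\beta/\delta\qquad\text{if }1<\delta\le2\text{ and }t\notin\mathcal U_\delta.\tag{15}$$
Take a noninteger $\gamma\in(0,\beta/\delta)$, and put $l=\lfloor\gamma\rfloor$. For large $N$, (14) gives $|D_N^{(j)}|\le CN^{\delta(j-\gamma)}$ within distance $N^{-\delta}/2$ of $t$. For $j=0$, this bound holds on all of $I$.

Let $Q_N$ be the Taylor polynomial of $D_N$ at $t$ of degree $l$. The series $\sum_NQ_N$ converges coefficientwise. With $r=|t'-t|$,
$$|D_N(t')-Q_N(t')|\le\begin{cases}Cr^{l+1}N^{\delta(l+1-\gamma)}&\text{if }r\le N^{-\delta}/2,\\[2pt] C\sum_{j\le l}r^jN^{\delta(j-\gamma)}&\text{otherwise.}\end{cases}$$
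The two geometric series in $N$ sum to $O(r^\gamma)$. The initial blocks are smooth, so (15) follows.

**Pointwise upper bound.** For $1\le\delta\le2$, let $\mathcal V_\delta$ be the set of $t\in I$ that lie within $r_N^\delta$ of a $1$-prominent member of $\mathcal P_N$ for infinitely many $N$. We show that
$$\mathfrak h(t)\le\beta/\delta\qquad\text{if }t\in\mathcal V_\delta.\tag{16}$$
Let $k$ be as in Lemma D.1, and suppose that $|S(t')-Q(t')|\le C|t'-t|^\gamma$ near $t$, with $\gamma<k$. We may take $\deg Q<k$, so that $\Delta_r^kQ=0$. Lemma D.1 then gives
$$cN^{-\beta}\le C\big(r_N^\delta+N^{-2}\big)^\gamma$$
for infinitely many $N$. Hence $\gamma\le\beta/\delta$, which proves (16).

**The spectrum.** Proposition 4.3(2) gives $\mathcal V_1=I$, so $\mathfrak h\le\beta$ everywhere. By mass transference, $\mathcal H^{1/\delta}(\mathcal V_\delta\cap J)=\mathcal H^{1/\delta}(J)$ for $1\le\delta\le2$. Put
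$$\mathcal W_\delta=\mathcal V_\delta\setminus\bigcup_{j\ge1}\mathcal U_{\delta+1/j}.$$
Each removed set has dimension less than $1/\delta$. Therefore
$$\mathcal H^{1/\delta}(\mathcal W_\delta\cap J)=\mathcal H^{1/\delta}(J)>0.$$

On $\mathcal W_\delta$ we have $\mathfrak h=\beta/\delta$. For $\delta<2$ this follows from (15) and (16). For $\delta=2$ it follows from (16) and the bound $\mathfrak h\ge\beta/2$. Taking $\delta=1$ completes part 2.

Conversely, (15) shows that $\{\mathfrak h=\beta/\delta\}\subset\mathcal U_{\delta'}$ whenever $1<\delta'<\delta$. This level set thus has dimension at most $1/\delta$, a bound that is trivial for $\delta=1$. Setting $\delta=\beta/\gamma$ proves the dimension formula. The sets $\mathcal W_\delta$ do not depend on $g$ or $\xi$, which gives the simultaneous assertion. ∎

### D.4. Proof of Corollary 5.1

The upper bound follows by summing (14) over the blocks that meet $\{\eta>H\}$.

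For the lower bound, put $n_H=\lfloor2\pi H\rfloor+2$, and choose $N$ with $n_H\le N<2n_H$. Then
$$\Big|S-S^{\le H}-\sum_{n\ge n_H}S_n\Big|\le S_{n_H-1}^{\rm abs}+S_{n_H-2}^{\rm abs}.$$
By Lemma 4.1 and Proposition 4.2, the right side is $O(H^{-\infty})$ outside $O(\log H)$ intervals of length $O(1/H)$.

The complement of these intervals in $J$ contains an interval of length at least $c/\log H$. For any $\Lambda$ and large $H$, its middle third contains a $\Lambda$-prominent member of $\mathcal P_N$. Applying Lemma D.1 to $\sum_{n\ge n_H}S_n$ gives
$$\sup_J|S-S^{\le H}|\ge c\Lambda H^{-\beta},$$
with $c$ independent of $\Lambda$. Since $\Lambda$ is arbitrary, the proof is complete. ∎
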